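# Instability of Adaptive Control with a Matrix of Time-Varying Learning Rates Under Persistent Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a matrix of time-varying learning rates can push an adaptive controller away from the true parameters when these are constant, the excitation is persistent, and the model is exact. For the algorithm of Gaudio, Annaswamy, Lavretsky, and Bolender with $N\ge2$ parameters, it is shown that this happens for every plant in a standard class and every choice of the three gains. Let $\lambda$ be the slower of the algorithm's two forgetting rates. If $\lambda$ does not exceed the dissipation rate of the error model, the worst-case divergence rate without projection is exactly $(N-1)\lambda/2$. The obstruction extends to every smooth, stable learning rate law driven by the normalized regressor outer product: stability for all periodic commands forces the learning rate to be a scalar function times a constant matrix. It is further shown that arbitrarily small commands can destabilize, as they can for the ordinary least squares gain. For large commands of a fixed waveform, stability is lost at a sharp threshold proportional to $1/(N-1)$.

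## I. Introduction

Direct adaptive control adjusts controller parameters using a tracking error. When the error model is strictly positive real and the learning rate is constant, the true parameters are stable for every regressor, and persistent excitation by a smooth periodic command makes them exponentially stable [2], [3]. The speed of recursive least squares suggests replacing the constant by a matrix that follows the recent excitation. This paper determines what that replacement does to stability.

Existing least squares designs obtain stability from additional structure. Composite adaptation uses a filtered prediction error [4], and [5] constructs a separate estimator. The discrete-time theory uses direct feedthrough and a positive real margin [6]. In [7], [8], the control law is modified so that the error model has relative degree zero. The law in [9] contains a term in the unknown parameter error, as observed in [8].

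The algorithm of Gaudio, Annaswamy, Lavretsky, and Bolender [1] is distinctive in that it changes only the learning rate. Its errors are proven to be bounded and to approach a compact set. That set remains even for constant parameters, although a heuristic argument and simulations in [1, Sections V-B, VI] point to convergence to zero. We know of no work that decides whether the true parameters are even locally stable.

Classical instabilities of adaptive systems come from disturbances or from a failure of positive realness [10]–[12]. In contrast, the systems considered here have neither, and freezing the learning rate at any of its values restores stability. We establish 1) a formula for the worst-case growth caused by a general learning rate law, 2) instability of the algorithm in [1] for all gains, together with its worst-case rate, 3) instability under arbitrarily small commands, and 4) a sharp stability threshold for large commands.

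Several tools are classical. Attaining an upper bound on growth by inserting rotations goes back to Millionshchikov [13]. We also use the compact group argument of [14], a Goh transformation [15], high-frequency averaging [16], and adiabatic decoupling [17]. The difficulty here is that the rotations must be produced by one scalar command, which also drives the learning rate.

Section II collects preliminaries. Sections III and IV describe the plants and the update laws. The main results are proven in Section V and illustrated in Section VI. Section VII concludes.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\langle\cdot\rangle$ is the mean over a period, and smooth means $C^\infty$. The standard basis of $\mathbb R^N$ is $d_1,\dots,d_N$, and $b\wedge u=bu^T-ub^T$. For a subspace $W$, $SO(W)$ denotes its rotations, extended by the identity on $W^\perp$. All lemmas are proven in the appendix.

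**Definition 1.** A continuous periodic function $\phi$ is *persistently exciting* (PE) if $\langle\phi\phi^T\rangle>0$.

**Definition 2.** The *growth rate* $\sigma$ of a $T$-periodic linear system is $T^{-1}$ times the logarithm of the spectral radius of its monodromy matrix.

**Definition 3.** Let $\Gamma(t)=\Gamma^T(t)>0$ be periodic, continuous, and piecewise smooth, and let $M=\Gamma^{-1}$. For $c>0$ define
$$\mu(t)=\max\operatorname{eig}\big(\Gamma^{1/2}\dot M\Gamma^{1/2}\big),\qquad \ell_c(\Gamma)=\tfrac12\big\langle\max\{\mu,-c\}\big\rangle .$$
We say that $\Gamma$ has *constant shape* if $\Gamma(t)=\gamma(t)\Gamma_0$ with $\gamma$ scalar and $\Gamma_0$ constant.

Periodicity gives the identity
$$\big\langle\operatorname{Tr}[\Gamma^{1/2}\dot M\Gamma^{1/2}]\big\rangle=\big\langle\tfrac{d}{dt}\ln\det M\big\rangle=0.\tag{1}$$

**Lemma 1.** $2\ell_c(\Gamma)\ge\langle\mu\rangle\ge0$, and $\langle\mu\rangle=0$ if and only if $\Gamma$ has constant shape.

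The next lemma is standard. Weak convergence means convergence of the integrals over all subintervals.

**Lemma 2.** If the coefficient matrices of linear systems on a compact interval are uniformly bounded and converge weakly, their transition matrices converge to that of the limit system.

The following lemma shows that a scalar signal and its derivatives can produce any rotation in an arbitrarily short time.

**Lemma 3.** Let $b\ne0$ be constant, and let $c_1(t),\dots,c_k(t)$ be smooth, linearly independent, and orthogonal to $b$. Put $W_k=\operatorname{span}\{b,c_1(t_0),\dots,c_k(t_0)\}$. For every $R\in SO(W_k)$ and $\varepsilon>0$, there is a $y\in C_c^\infty(t_0,t_0+\varepsilon)$ such that the transition matrix of
$$\dot X=\Big(b\wedge\sum_{j=1}^k y^{(j-1)}(t)\,c_j(t)\Big)X\tag{2}$$
across the support of $y$ is within $\varepsilon$ of $R$.

The last preliminary concerns rapid rotation in a moving plane.

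**Lemma 4.** Let $b\neq0$ be constant and $k_\nu\to\infty$. Let smooth $T$-periodic vectors $u_\nu\perp b$ and matrices $H_\nu$ converge in $C^2$ to $u$ and $H$, with $u$ nowhere zero. Suppose $v^TH(t)v\le-a\|v\|^2$ whenever $v\perp b,u(t)$, and put
$$\bar\sigma=\tfrac12\Big\langle \frac{b^THb}{\|b\|^2}+\frac{u^THu}{\|u\|^2}\Big\rangle .$$
Then the growth rate of $\dot\zeta=(k_\nu\, b\wedge u_\nu+H_\nu)\zeta$ lies between $\bar\sigma-o(1)$ and $\max\{\bar\sigma,-a\}+o(1)$.

## III. Adaptive Control of a Class of Plants with Constant Parameters

We consider the state feedback error model of [1] with a single input,
$$\dot e=Ae+B\tilde\theta^T\phi,\qquad \dot\theta=-\Gamma(t)\,\phi\, B^TPe.\tag{3}$$
Here $e\in\mathbb R^n$, $B\ne0$, $\tilde\theta=\theta-\theta^*\in\mathbb R^N$ with $\theta^*$ constant, and $A^TP+PA=-Q$ with $P,Q>0$. Two dissipation rates will appear:
$$q=\min\operatorname{eig}(P^{-1}Q),\qquad q_B=\frac{B^TQB}{B^TPB}\ge q .$$
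They coincide when $n=1$.

**Assumption 1 (Class of adaptive systems).** The regressor is $\phi=\phi_m-Ee$, with
$$\phi_m=C\,[\,y,\ \dot y,\ \dots,\ y^{(N-1)}\,]^T,\tag{4}$$
where $E$ and $C$ are constant, $C$ is invertible, and $y$ may be any smooth periodic scalar function. We refer to $y$ as the *command*.

This assumption holds in state feedback model reference adaptive control whenever the reference model $\dot x_m=Ax_m+B_zz$ is controllable from the scalar input $z$. Indeed, the controller canonical form gives $x_m=C[y,\dots,y^{(n-1)}]^T$ and $z=p(d/dt)y$, where $p$ is the characteristic polynomial of $A$. Since $p$ is Hurwitz, smooth periodic $z$ and $y$ determine each other. Thus $\phi=x=x_m-e$ is covered with $N=n$. An adjustable feedforward gain, with $\phi=(x,z)$, is covered with $N=n+1$. Exogenous regressors correspond to $E=0$.

### A. Problem Formulation

The point $e=0$, $\tilde\theta=0$ is an equilibrium of (3) for every command and learning rate. Under Assumption 1, we ask which ways of generating $\Gamma$ from the regressor keep this point stable for all commands, and how fast the errors can leave it otherwise.

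## IV. Update Laws with a Time-Varying Learning Rate

Let $\Psi(\phi)=\phi\phi^T/(1+\phi^T\phi)$. Where its two projection operators are inactive, the algorithm in [1] consists of (3) and
$$\dot\Gamma=\lambda_\Gamma(\Gamma-\kappa\Gamma\Omega\Gamma),\qquad \dot\Omega=\lambda_\Omega(\Psi(\phi)-\Omega),\tag{5}$$
with positive gains. Equivalently, $\dot M=\lambda_\Gamma(\kappa\Omega-M)$. We write $\lambda=\min\{\lambda_\Gamma,\lambda_\Omega\}$ and allow $\lambda_\Omega=\infty$, meaning $\Omega=\Psi$. The *unnormalized* version of (5) has $\phi\phi^T$ in place of $\Psi(\phi)$. For $\lambda_\Omega=\infty$ it is the least squares gain with exponential forgetting.

More generally, we consider any law
$$\dot\xi=f(\xi,\Psi(\phi)),\qquad \Gamma=g(\xi)=g(\xi)^T>0,\tag{6}$$
where $\xi$ ranges over an open subset of a Euclidean space and $f,g$ are smooth. Law (5) has this form with $\xi=(M,\Omega)$, or with $\xi=M$ if $\lambda_\Omega=\infty$.

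**Definition 4.** A *nominal solution* consists of $e=0$, $\tilde\theta=0$, a $T$-periodic command $y$, and a $T$-periodic solution $\xi$ of the learning rate law driven by $\phi_m$, with all Floquet multipliers of that law inside the unit circle. It is PE if $\phi_m$ is PE.

The linearization of the closed loop about a nominal solution is block triangular. One diagonal block is the stable learning rate law, and the other is
$$\dot e=Ae+B\phi_m^T\tilde\theta,\qquad \dot{\tilde\theta}=-\Gamma\phi_mB^TPe.\tag{7}$$
From now on, $\sigma$ is the growth rate of (7). By the linearization theorem for periodic solutions, the nonlinear closed loop is locally exponentially stable if $\sigma<0$ and unstable if $\sigma>0$. In the latter case $(e,\tilde\theta)$ itself leaves a fixed neighborhood of zero, since $\xi$ stays near its orbit as long as $e$ is small.

Put $\zeta=(P^{1/2}e,\Gamma^{-1/2}\tilde\theta)$, so that $\|\zeta\|^2$ is the Lyapunov function candidate of [1]. Then (7) becomes
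$$\dot\zeta=(b\wedge u+H)\zeta,\qquad b=(P^{1/2}B,0),\quad u=(0,\Gamma^{1/2}\phi_m),\tag{8}$$
where $H=\operatorname{diag}\big(P^{1/2}AP^{-1/2},\ (\tfrac d{dt}\Gamma^{-1/2})\Gamma^{1/2}\big)$ and
$$H+H^T=\operatorname{diag}\big(-P^{-1/2}QP^{-1/2},\ \Gamma^{1/2}\dot M\Gamma^{1/2}\big).\tag{9}$$
The term $b\wedge u$ generates rotations of the $(N+1)$-dimensional space $W=\operatorname{span}\{b\}\oplus(\{0\}\times\mathbb R^N)$.

## V. Stability and Instability Analysis

### A. Response of the Learning Rate and the Errors to the Command

We begin with properties of (5).

**Lemma 5.** Let (5) be driven by a periodic, piecewise smooth input $\Psi(t)\ge0$ with $\langle\Psi\rangle>0$.

1) There is a unique periodic solution, and it is exponentially stable. It is given by $M(t)=\kappa\int_0^\infty h(s)\Psi(t-s)\,ds>0$, where $h$ is a probability density, positive on $(0,\infty)$, with $h,\dot h=O((1+s)e^{-\lambda s})$.
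2) This solution satisfies $\dot M\ge-\lambda M$.
3) If $\Psi$ is piecewise constant with values in $\{0,d_1d_1^T,\dots,d_Nd_N^T\}$, there are PE nominal solutions whose states converge uniformly to this solution, and whose values of $\ell_c$ converge to its value.

The next lemma shows that the command can insert arbitrary rotations into (8) with a negligible effect on the learning rate. We call a nominal solution $(y',\xi')$ an *$\varepsilon$-modification* of $(y,\xi)$ if it has the same period, $\sup\|\xi'-\xi\|<\varepsilon$, and $y'=y$ outside finitely many intervals of total length less than $\varepsilon$ per period. For small $\varepsilon$, such a modification preserves PE.

**Lemma 6.** Consider a nominal solution of (6), times $0=t_0<\dots<t_p=T$, and $R_1,\dots,R_p\in SO(W)$. Let $\Phi_j$ be the transition matrix of (8) over $[t_{j-1},t_j]$. For every $\varepsilon>0$, there is an $\varepsilon$-modification for which the monodromy matrix of (8) is within $\varepsilon$ of $R_p\Phi_p\cdots R_1\Phi_1$.

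To treat small commands, define $Z_1(s)=\sum_{k=1}^N\sin ks$, $Z_2(s)=Z_1(2s)$, and
$$\psi_i=[Z_i,Z_i',\dots,Z_i^{(N-1)}]^T,\quad \varphi_i=\psi_i',\quad S_i=\langle\varphi_i\varphi_i^T\rangle,\quad K_i=S_i^{-1}\langle\varphi_i\psi_i^T\rangle .$$
Each $S_i$ is positive definite, since a nonzero polynomial of degree less than $N$ cannot vanish at $N$ distinct frequencies.

**Lemma 7.** Consider the unnormalized version of (5).

1) The growth rate is unchanged when $\phi_m$ is multiplied by a constant invertible matrix.
2) If some product $e^{-\tau_pK_{i_p}}\cdots e^{-\tau_1K_{i_1}}$, with $\tau_j>0$ and $i_j\in\{1,2\}$, has spectral radius greater than one, then some PE nominal solution has $\sigma>0$.

### B. Main Results

The first theorem applies to every law of the form (6).

**Theorem 1.** Under Assumption 1, every nominal solution of (3), (6) has the following properties.

A) Its growth rate satisfies $\sigma\le\ell_q(\Gamma)$.

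B) For every $\varepsilon>0$, it has an $\varepsilon$-modification with growth rate greater than $\ell_{q_B}(\Gamma)-\varepsilon$.

*Proof.* By (8) and (9), $\frac d{dt}\|\zeta\|^2\le\max\{\mu,-q\}\|\zeta\|^2$. This proves Theorem 1-A).

For part B), let $\Pi$ be the orthogonal projector onto $W$, and let $\mathcal A=b\wedge u+H$. By (9), the maximum of $v^T\mathcal A(t)v$ over unit vectors $v\in W$ is
$$m(t)=\tfrac12\max\{\mu(t),-q_B\}.$$
Take $\Delta=T/(2p)$ and $t_j=j\Delta$. For $k=0,\dots,p$, let $v_k$ be a maximizer at $t_{2k}$, with $v_p=v_0$. Put
$$w_k=v_k+\Delta\,\Pi\mathcal A(t_{2k})v_k,\qquad z_k=(I-\Pi)\mathcal A(t_{2k})v_k .$$
Then $\|w_k\|=1+\Delta\, m(t_{2k})+O(\Delta^2)$. Moreover, both $\Phi_{2k+1}v_k$ and $\Phi_{2k+2}v_k$ equal $w_k+\Delta z_k+O(\Delta^2)$.

Since $\dim W\ge2$, we can choose rotations in $SO(W)$ with
$$R_{2k+1}w_k=-\|w_k\|v_k,\qquad R_{2k+2}w_k=-\|w_k\|v_{k+1}.$$
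These rotations fix $z_k$. The sign reversal therefore cancels the component outside $W$:
$$\Phi_{2k+2}R_{2k+1}\Phi_{2k+1}v_k=\Phi_{2k+2}\big(-\|w_k\|v_k+\Delta z_k\big)+O(\Delta^2)=-\|w_k\|w_k+O(\Delta^2).$$
Hence $G_k=R_{2k+2}\Phi_{2k+2}R_{2k+1}\Phi_{2k+1}$ satisfies, uniformly in $k$,
$$G_kv_k=e^{2\Delta m(t_{2k})}v_{k+1}+O(\Delta^2),\qquad \|G_k\|\le1+O(\Delta).$$
As $p\to\infty$, the products $G=G_{p-1}\cdots G_0$ remain bounded, and $Gv_0\to e^{T\langle m\rangle}v_0$. Every limit point of these products thus has the eigenvalue $e^{T\ell_{q_B}(\Gamma)}$. Since the spectral radius is continuous, Lemma 6 with a large fixed $p$ proves Theorem 1-B). ∎

**Corollary 1.** If a law (6) has no unstable PE nominal solution, then along each of its PE nominal solutions
$$\Gamma(t)=\gamma(t)\Gamma_0\quad\text{and}\quad\dot\gamma\le q_B\gamma .$$
Conversely, if $\Gamma=\gamma\Gamma_0$ and $\dot\gamma\le q\gamma$, then $\gamma e^TPe+\tilde\theta^T\Gamma_0^{-1}\tilde\theta$ is nonincreasing along (3) for every regressor.

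*Proof.* Theorem 1-B) forces $\ell_{q_B}(\Gamma)=0$, so the shape is constant by Lemma 1. Then $\mu=-\dot\gamma/\gamma$ has mean zero, and $2\ell_{q_B}=\langle\max\{0,\dot\gamma/\gamma-q_B\}\rangle$. This gives the first claim. The derivative of the function in the second claim is $\dot\gamma e^TPe-\gamma e^TQe\le0$. ∎

**Remark 1.** If $\mu\ge-q$, both bounds in Theorem 1 equal $\langle\mu\rangle/2$. The mechanism is parametric resonance. The command moves $\tilde\theta$ along the ellipsoid $\tilde\theta^T\Gamma^{-1}\tilde\theta=\text{const}$ at almost no cost, and keeps it in the direction where $\Gamma^{-1}$ grows fastest. The scalar weighting in the converse of Corollary 1 is a known device (see [18]). The new statement is that constant shape is necessary.

We now turn to the algorithm in [1]. Let $\sigma^*$ be the supremum of $\sigma$ over all PE nominal solutions of (3), (5).

**Theorem 2.** Under Assumption 1, the following hold for all gains $\lambda_\Gamma,\lambda_\Omega,\kappa$.

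A) If $N\ge2$, then every PE nominal solution has, for every $\varepsilon>0$, a PE $\varepsilon$-modification with $\sigma>0$.

B) For every $N\ge1$,
$$\tfrac12\big(N\lambda-\min\{\lambda,q_B\}\big)\le\sigma^*\le\tfrac12\big(N\lambda-\min\{\lambda,q\}\big).\tag{10}$$
In particular, $\sigma^*=(N-1)\lambda/2$ if $\lambda\le q$. If $n=1$, the two bounds agree for all $\lambda$.

*Proof.* By (5),
$$\kappa\Psi=\big(1+\lambda_\Omega^{-1}\tfrac d{dt}\big)\big(1+\lambda_\Gamma^{-1}\tfrac d{dt}\big)M .$$
If $\Gamma$ had constant shape, $\Psi(\phi_m(t))$ would have rank $0$ or $N$ at every $t$. Its rank is one wherever $\phi_m\ne0$. For $N\ge2$, Lemma 1 therefore gives $\ell_{q_B}(\Gamma)>0$, and Theorem 1-B) proves Theorem 2-A).

By Lemma 5-2), the matrix $\Gamma^{1/2}\dot M\Gamma^{1/2}+\lambda I$ is positive semidefinite. Its largest eigenvalue $\mu+\lambda$ is at most its trace, whose mean is $N\lambda$ by (1). With $c=\min\{\lambda,q\}$, we have $\max\{\mu,-q\}\le\mu+\lambda-c$. The upper bound in (10) follows from Theorem 1-A).

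For the lower bound, take $\tau>1$. Drive (5) with the $N\tau$-periodic input equal to $d_id_i^T$ on $[i\tau,i\tau+1]$, $i=1,\dots,N$, and zero in the rest of the period. Then $M=\operatorname{diag}(m_1,\dots,m_N)$, and Lemma 5-1) gives
$$m_i(i\tau+1)\ge\kappa\int_0^1h,\qquad m_i(i\tau)\le\kappa\int_{N\tau-1}^\infty h=O(\tau e^{-N\lambda\tau}).$$
Since $\mu\ge\dot m_i/m_i$, the integral of $\mu$ over each of the $N$ pulses is at least $N\lambda\tau-O(\ln\tau)$. Between pulses, $\max\{\mu,-q_B\}\ge-\min\{\lambda,q_B\}$. Hence
$$2\ell_{q_B}(\Gamma)\ge N\lambda-\min\{\lambda,q_B\}-O(\tau^{-1}\ln\tau).$$
Applying Lemma 5-3) and Theorem 1-B), and then letting $\tau\to\infty$, proves Theorem 2-B). ∎

**Remark 2.** The projections in [1] do not prevent the instability. Suppose they are inactive near $\theta^*$ and near $\Gamma=(N/\kappa)I$. An input that cycles rapidly through $d_1d_1^T,\dots,d_Nd_N^T$ makes $\Omega$ uniformly close to $I/N$ and $\Gamma$ uniformly close to $(N/\kappa)I$. Lemma 5-3) and Theorem 2-A) then give an unstable PE nominal solution near which neither projection acts.

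Approaching the rate in (10) uses a large cap $\Gamma_{max}$. The excitation level required in [1] is proportional to $1/\Gamma_{max}$, so each PE command meets it once the cap is large enough.

**Remark 3.** These results do not contradict the boundedness theorem in [1]. They show that its compact set cannot be replaced by the origin. If $E=0$, the effect is not merely local, since (7) is exact on the periodic orbit of $\xi$ until the projection on $\theta$ acts. Almost every initial error, however small, then carries $\theta$ to the projection boundary.

The commands constructed so far contain large bursts. The next theorem uses no bursts and also covers ordinary least squares.

**Theorem 3.** Under Assumption 1, let $N\ge2$ and fix any gains. There is a PE command $y$ such that

A) for the unnormalized version of (5), the command $ry$ gives $\sigma>0$ for every $r>0$;

B) for (5), the command $ry$ gives $\sigma>0$ for all sufficiently small $r>0$.

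*Proof.* The matrix $\langle\varphi_i\psi_i^T\rangle$ is skew-symmetric, because $(\psi_i\psi_i^T)'$ has mean zero. Hence $K_i$ is similar to a skew-symmetric matrix. For $k\ge2$, the $k$th entry of $\psi_i$ is the $(k-1)$th entry of $\varphi_i$, so $K_id_k=d_{k-1}$.

It follows that $K_1\neq0$, and so $\operatorname{Tr}K_1^2<0$. It also follows that $K_2-K_1$ has rank at most one and trace zero, so $\operatorname{Tr}(K_2-K_1)^2=0$. Finally, $K_2=\frac12D^{-1}K_1D$ with $D=\operatorname{diag}(1,2,\dots,2^{N-1})$. Therefore
$$\operatorname{Tr}(2K_2-K_1)^2=2\operatorname{Tr}K_2^2-\operatorname{Tr}K_1^2=-\tfrac12\operatorname{Tr}K_1^2>0 .$$
The eigenvalues of $2K_2-K_1$ are thus not all imaginary. They sum to zero, so one has positive real part.

Let $\mathcal S$ be the closure of the set of products in Lemma 7-2). It is closed under multiplication. Each $e^{-\tau K_i}$ returns arbitrarily close to $I$ at arbitrarily large $\tau$, so $\mathcal S$ contains $e^{\tau K_i}$ for all real $\tau$. By the Lie product formula, it contains $e^{2K_2-K_1}$, whose spectral radius exceeds one. Some finite product therefore has spectral radius greater than one. Lemma 7 proves Theorem 3-A).

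For (5) with the command $ry$, the matrix $r^2\Gamma$ converges uniformly, as $r\to0$, to the unnormalized learning rate for $y$. In the variables $(e,r\tilde\theta)$, system (7) thus converges to the unstable system of part A). This proves Theorem 3-B). ∎

**Remark 4.** The command in Theorem 3 alternates between a sum of sinusoids and the same signal at twice the frequency. The theorem shows that the extra term in [9] cannot simply be omitted, however small the positive forgetting rate. Since $\Gamma$ is of order $r^{-2}$, the cap on $\Gamma$ must be correspondingly large.

The final theorem concerns a waveform that is given rather than designed.

**Theorem 4.** Under Assumption 1, fix $\lambda_\Gamma$ and a command $y$ whose $\phi_m$ is PE and nowhere zero. Apply the command $ry$, with $r\ge1$, to (3), (5). If $r^2/\kappa$ and $\lambda_\Omega\le\infty$ are sufficiently large, then

A) $\sigma<0$ when $(N-1)\lambda_\Gamma<q_B$;

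B) $\sigma>0$ when $(N-1)\lambda_\Gamma>q_B$. In this case $\sigma\to\frac14\big((N-1)\lambda_\Gamma-q_B\big)$ as $r^2/\kappa$ and $\lambda_\Omega$ tend to infinity.

*Proof.* It suffices to consider sequences along which $r^2/\kappa\to\infty$, $\lambda_\Omega\to\infty$, and $r^{-2}$ converges. The input $\Psi=\phi_m\phi_m^T/(r^{-2}+\|\phi_m\|^2)$ converges with all derivatives to some $\bar\Psi$, and so does $\Omega$. By Lemma 5-1), $\kappa\Gamma$ converges with all derivatives to some $G>0$.

System (8) therefore has the form in Lemma 4, with $k_\nu=r/\sqrt\kappa$ and limiting vector $u=(0,G^{1/2}\phi_m)$. In the limit, the second block of (9) is
$$\lambda_\Gamma\big(G^{1/2}\bar\Psi G^{1/2}-I\big).$$
This matrix has the eigenvalue $-\lambda_\Gamma$ on the $(N-1)$-dimensional complement of $G^{1/2}\phi_m$. By (1), its eigenvalue along $G^{1/2}\phi_m$ has mean $(N-1)\lambda_\Gamma$. Also, $b^THb=-\frac12q_B\|b\|^2$. Lemma 4 thus applies with
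$$a=\tfrac12\min\{q,\lambda_\Gamma\},\qquad\bar\sigma=\tfrac14\big((N-1)\lambda_\Gamma-q_B\big),$$
which proves both parts. ∎

**Remark 5.** The threshold does not depend on the waveform. Raising the amplitude with $\kappa$ fixed keeps $\Gamma$ bounded, so this instability needs no growing cap. To avoid it, $\lambda_\Gamma$ must be reduced in proportion to $1/(N-1)$ as parameters are added.

## VI. Numerical Examples

We give two examples, both obtained by direct calculation.

The first is a first-order plant with adjustable feedback and feedforward gains. Here $N=2$, $A=-a$, $B=P=1$, and $q=q_B=2a$. We use the unnormalized law with $\lambda_\Omega=\infty$ and a sinusoidal command of frequency $\omega$. By Lemma 7-1), we may take $\phi_m=[\cos\omega t,\sin\omega t]^T$. In the frame rotating with $\phi_m$,
$$M=\frac{\kappa}{\lambda^2+4\omega^2}\begin{bmatrix}\lambda^2+2\omega^2&-\lambda\omega\\-\lambda\omega&2\omega^2\end{bmatrix},\qquad \Gamma\phi_m=\frac1\kappa\begin{bmatrix}2\\ \lambda/\omega\end{bmatrix}.$$
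In this frame (7) is time-invariant, with characteristic polynomial
$$(s+a)(s^2+\omega^2)+(2s+\lambda)/\kappa .$$
By the Routh criterion, it is stable for $\lambda<2a$ and unstable for $\lambda>2a$. The threshold of Theorem 4 is therefore exact here at every amplitude, frequency, and value of $\kappa$.

The second example is the F-16 model in [1, Section VI], with $N=3$, $\lambda_\Gamma=\kappa=0.5$, $\lambda_\Omega=10$, and $Q=I$. The controllability matrix of its reference model has a determinant of magnitude about $39.9$, so Assumption 1 holds. Solving the Lyapunov equation gives
$$P\approx\begin{bmatrix}0.784&0.036&-0.514\\0.036&0.182&0.083\\-0.514&0.083&1.937\end{bmatrix},\qquad q\approx0.468,\qquad q_B\approx5.45 .$$
By Remark 2, a smooth periodic pitch rate command destabilizes the true parameters with the published gains, provided the projections are inactive near $\theta^*$ and $\Gamma=6I$. Without a cap, (10) gives $0.50\le\sigma^*\le0.52\ \mathrm{s}^{-1}$, a worst-case doubling time of about $1.4$ s. The threshold in Theorem 4 is $\lambda_\Gamma\approx2.7$, well above the value used in the convergent simulations of [1].

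## VII. Concluding Remarks

This paper determined when a matrix of time-varying learning rates preserves stability in an unfiltered dynamic error model. For laws of the form (6), stability under all periodic PE commands requires a constant shape. The algorithm in [1] never has this property when $N\ge2$, and its worst-case divergence rate is $(N-1)\lambda/2$ for $\lambda\le q$.

Two questions remain open. The bounds in (10) differ when both $\lambda>q$ and $q_B>q$. In addition, the destabilizing commands in Theorems 1–3 are not subject to a prescribed bandwidth, and the exact stability region under such a constraint is not determined here.

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* The largest eigenvalue is at least the average eigenvalue, so (1) gives $\langle\mu\rangle\ge0$. Equality holds exactly when all eigenvalues agree almost everywhere, that is, when $\dot M=\mu M$. This is equivalent to constant shape. ∎

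*Proof of Lemma 2.* The fundamental matrices are uniformly bounded and uniformly Lipschitz. Every uniformly convergent subsequence satisfies the limit integral equation, whose solution is unique. ∎

*Proof of Lemma 3.* Let $\mathcal G$ be the set of rotations of the ambient space that can be approximated as stated for every $\varepsilon$. It is closed and contains $I$. It is also closed under products: choose the later control first, and place the earlier one between $t_0$ and its support. A closed subsemigroup of a compact group is a subgroup, so $\mathcal G$ is a Lie group. We prove $SO(W_k)\subset\mathcal G$ by induction on $k$.

For $k=1$, narrow bumps of integral $\alpha$ give $\exp(\alpha\, b\wedge c_1(t_0))$ in the limit, as required.

Let $k\ge2$. Put $\rho=\|b\|\|c_k\|$ and $J=(b\wedge c_k)/\rho$, so that
$$e^{sJ}=I+(\sin s)J+(1-\cos s)J^2 .$$
Define $c_j'=c_j$ for $j\le k-2$, and $c'_{k-1}=c_{k-1}-(\dot\rho/\rho)c_k$. Let $\mathcal G'$ and $W'$ be the group and the span for this shorter family. By induction, $SO(W')\subset\mathcal G'$. We claim that
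$$e^{-\alpha J(t_0)}\,\mathcal G'\,e^{\alpha J(t_0)}\subset\mathcal G\qquad\text{for every real }\alpha.\tag{11}$$

Take $y\in C_c^\infty(t_0,t_1)$, with transition matrix $X'$ for the shorter family, and put $v=y^{(k-2)}$. Fix an integer $L$ with $|\rho v-\alpha|<2\pi L$. Divide $[t_0,t_1]$ into $\nu$ equal parts. On each part, let $\rho v_\nu$ take the two values $\alpha\pm2\pi L$, for durations that match the integral of $\rho v$. Smooth the jumps and cut off at the endpoints, on a set of measure $o(1)$. The functions $v_\nu$ are uniformly bounded and converge weakly to $v$.

The moments of $v$ of orders $0,\dots,k-3$ vanish. Subtracting $o(1)$ multiples of fixed bump functions makes those of $v_\nu$ vanish too. Then $v_\nu=y_\nu^{(k-2)}$ for some $y_\nu\in C_c^\infty(t_0,t_1)$, whose lower derivatives converge uniformly to those of $y$. Furthermore, the distance from $s_\nu=\rho v_\nu-\alpha$ to $2\pi\mathbb Z$ tends to zero in measure.

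In (2) with the control $y_\nu$, substitute $X=U_\nu Y$, where $U_\nu=e^{s_\nu J}$. Since $\dot s_\nu J=(\dot v_\nu+v_\nu\dot\rho/\rho)\,b\wedge c_k$, the highest derivative cancels:
$$\dot Y=U_\nu^{-1}\Big[\Big(b\wedge\sum_{j<k}y_\nu^{(j-1)}c_j'\Big)U_\nu-(\sin s_\nu)\dot J-(1-\cos s_\nu)\tfrac d{dt}(J^2)\Big]Y .$$
As $U_\nu\to I$ in measure, this bounded coefficient converges weakly to that of the shorter family with the control $y$. At both endpoints, $s_\nu=-\alpha$. By Lemma 2, the transition matrix for $X$ tends to $e^{-\alpha J(t_1)}X'e^{\alpha J(t_0)}$. Letting $t_1\downarrow t_0$, with $X'$ approaching any element of $\mathcal G'$, proves (11).

Taking $\alpha=0$ and $\alpha=\pi/2$ shows that $\mathcal G$ contains $SO(W')$ and $SO(W'')$, where $W''=e^{-\pi J(t_0)/2}W'$. These are distinct hyperplanes of $W_k$, since only $W''$ contains $c_k(t_0)$. As $\dim W_k\ge3$, they share a unit vector $w$. The Lie algebra of $\mathcal G$ therefore contains $w\wedge x$ for all $x\in W'+W''=W_k$. For $x,x'\perp w$ in $W_k$, it also contains $[w\wedge x,w\wedge x']=-x\wedge x'$. These elements span $\mathfrak{so}(W_k)$. ∎

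*Proof of Lemma 4.* We omit the index $\nu$ and write hats for unit vectors. The matrix $b\wedge u$ has eigenvectors $v_\pm=(\hat b\pm i\hat u)/\sqrt2$ with eigenvalues $\pm i\rho$, where $\rho=\|b\|\|u\|$, and it vanishes on their orthogonal complement. Complex vector bundles over a circle are trivial, so $v_\pm$ extend to a periodic unitary frame $U$. The frames can be chosen bounded in $C^2$, by projecting and orthonormalizing a frame for the limit.

In this frame the coefficient matrix is $kD+L$, where
$$D=\operatorname{diag}(i\rho,-i\rho,0),\qquad L=U^*HU-U^*\dot U,$$
and $U^*\dot U$ is skew-Hermitian. The three blocks of $D$ have uniformly separated eigenvalues. Hence there is a periodic $F$, bounded in $C^1$, such that $L+DF-FD$ equals the block diagonal part $L_d$ of $L$. The change of variables $I+F/k$ gives the coefficient $kD+L_d+O(1/k)$.

Since $kD$ is skew-Hermitian, the transition matrices over one period are bounded uniformly in $k$. The remainder therefore changes the monodromy matrix by $O(1/k)$. Without the remainder, that matrix has two scalar blocks of modulus $e^{T(\bar\sigma+o(1))}$ and a third block of norm at most $e^{T(-a+o(1))}$. The spectral radius is uniformly continuous on bounded sets, which gives the claim. ∎

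*Proof of Lemma 5.* 1) The equations for $M$ and $\Omega$ form a stable linear filter. Its impulse response $h$ is the convolution of exponential densities with rates $\lambda_\Gamma$ and $\lambda_\Omega$, or a single such density if $\lambda_\Omega=\infty$.

2) The two first-order filters commute. Thus $\dot M+\lambda M$ is $\lambda\kappa$ times the response of the faster filter to $\Psi$, which is positive semidefinite.

3) Each of the listed values is a limit of matrices $\Psi(v)$ with $v\in\mathbb R^N$. To make $\phi_m$ close to $v$ on most of an interval, divide the interval into short pieces. On each piece, let $y$ be the polynomial of degree at most $N-1$ for which (4) equals $v$ at the left endpoint. Multiply it by a cutoff supported in that piece and equal to one on all but a small fraction of it. Since $\Psi(\cdot)$ is bounded, this gives commands with $\Psi(\phi_m)\to\Psi$ in $L^1$. These commands are eventually PE. The filter states converge uniformly and $\dot M$ converges in $L^1$, so $\ell_c$ converges. ∎

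*Proof of Lemma 6.* We first record a persistence property. Suppose periodic inputs with $0\le\Psi\le I$ converge in $L^1$ to an input for which (6) has a periodic solution with multipliers inside the unit circle. By Gronwall's inequality, the period maps converge in $C^1$ near its initial value. In a suitable norm they are eventually contractions of a small ball. They therefore have periodic solutions that converge uniformly to the given one, with multipliers inside the unit circle and uniformly bounded derivatives.

*Step 1: prescribe the learning rate.* Let $\mathcal I_j=[t_j-\delta,t_j]$ and $\mathcal I=\bigcup_j\mathcal I_j$, and put $c=Cd_N$. Define $\Psi^\delta=cc^T/\|c\|^2$ on $\mathcal I$, and $\Psi^\delta=\Psi(\phi_m)$ elsewhere. By persistence, this input gives periodic $\xi^\delta$ and $\Gamma^\delta$, smooth on each $\mathcal I_j$, with $\xi^\delta\to\xi$ uniformly as $\delta\to0$.

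The matrix $H$ formed from $\Gamma^\delta$ is bounded by a constant $\bar H$ independent of $\delta$. With the original command and the learning rate $\Gamma^\delta$, the transition matrix of (8) over $[t_{j-1},t_j-\delta]$ tends to $\Phi_j$.

*Step 2: insert the rotations.* Keep $\Gamma^\delta$ fixed. Multiply $y$ by a smooth cutoff equal to one outside $\mathcal I$ and zero on the middle third of each $\mathcal I_j$. The transition matrices of $\dot X=(b\wedge u)X$ over the outer thirds belong to $SO(W)$.

Apply Lemma 3 on each middle third, with $c_k=(0,(\Gamma^\delta)^{1/2}Cd_k)$. This gives a command $y^\delta$ for which the transition matrix of $\dot X=(b\wedge u)X$ over the whole of $\mathcal I_j$ is within $\delta$ of $R_j$. This flow is orthogonal, so restoring $H$ changes the transition matrix by at most $e^{\bar H\delta}-1$, however large $u$ is. The monodromy matrix of (8) for the pair $(y^\delta,\Gamma^\delta)$ thus tends to $R_p\Phi_p\cdots R_1\Phi_1$ as $\delta\to0$.

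*Step 3: make the law generate the prescribed rate.* Fix a small $\delta$. Let $\chi$ be smooth, positive in the interior of $\mathcal I$, and zero elsewhere. On $[0,T]$ put
$$y_\nu=y^\delta+\nu^{3/2-N}\chi(t)\sin\nu t,\qquad w_\nu(t)=\int_0^t(y_\nu-y^\delta)^{(N-1)},$$
and extend $y_\nu$ periodically. Then $w_\nu=O(\nu^{-1/2})$, while $|\dot w_\nu|\to\infty$ in measure on $\mathcal I$. The corresponding regressors (4) satisfy
$$\phi_\nu=\phi^\delta+\dot w_\nu c+O(\nu^{-1/2}).$$
Hence $\Psi(\phi_\nu)\to\Psi^\delta$ in $L^1$. By persistence, there are nominal solutions $(y_\nu,\xi_\nu)$ with $\xi_\nu\to\xi^\delta$ uniformly and $\dot\Gamma_\nu$ uniformly bounded.

For these solutions, the coefficient matrix of (7) is $\mathcal A_\nu+\dot w_\nu\mathcal N_\nu$. Here $\mathcal A_\nu$ converges uniformly to the coefficient $\mathcal A^\delta$ for $(y^\delta,\Gamma^\delta)$, and
$$\mathcal N_\nu=\begin{bmatrix}0&Bc^T\\-\Gamma_\nu cB^TP&0\end{bmatrix}$$
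is uniformly bounded together with its derivative. The change of variables $\exp(w_\nu\mathcal N_\nu)=I+o(1)$ removes the term in $\dot w_\nu$ and leaves $\mathcal A^\delta+o(1)$. The monodromy matrices therefore converge to that of Step 2. Choosing $\delta$ small and then $\nu$ large proves the lemma. ∎

*Proof of Lemma 7.* 1) Replacing $\phi_m$ by $D\phi_m$ replaces $M$ by $DMD^T$. The new system (7) is the old one with $\tilde\theta$ replaced by $D^{-T}\tilde\theta$.

2) Put $\beta=B^TPB$. For large $\omega$, form a periodic function $Z$ from $p$ consecutive segments. On the $j$th segment $Z=Z_{i_j}$, and its length is $2\pi\lceil\omega^2\tau_j\kappa/(2\pi\beta)\rceil$. Join the segments smoothly, using a fixed partition of unity over a length $2\pi$. The functions $\psi=[Z,\dots,Z^{(N-1)}]^T$ and $\varphi=\psi'$ are bounded uniformly in $\omega$.

Use the command $y(t)=Z'(\omega t)$, which is PE. By part 1), we may take $\phi_m(t)=\varphi(\omega t)$. The $j$th segment lasts $\omega\tau_j\kappa/\beta+O(1/\omega)$ in the time $t$, so the period is $T=O(\omega)$.

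Let $\bar S(t)=S_{i_j}$ on the $j$th segment. The integral of $\phi_m\phi_m^T-\bar S$ over any interval of length at most one is $O(1/\omega)$. Integration by parts in Lemma 5-1) gives $M=\kappa\, h*\bar S+O(1/\omega)$. Thus $\Gamma$ and $\dot\Gamma$ are uniformly bounded. Moreover,
$$\Gamma=(\kappa\bar S)^{-1}+O(\omega^{-1}+e^{-\lambda t'/2}),$$
where $t'$ is the time since the last junction.

With $\psi$ and $\varphi$ evaluated at $\omega t$, define
$$\eta=e-\omega^{-1}B\psi^T\tilde\theta,\qquad\vartheta=\tilde\theta+\omega^{-1}\Gamma\psi B^TP\eta .$$
This periodic change of variables is $I+O(1/\omega)$, and it transforms (7) into
$$\dot\eta=A\eta+O(\omega^{-1})(\|\eta\|+\|\vartheta\|),$$
$$\dot\vartheta=-\omega^{-1}\beta\,\Gamma\varphi\psi^T\vartheta+O(\omega^{-1})\|\eta\|+O(\omega^{-2})\|\vartheta\| .$$
The function $\eta^TP\eta+\|\vartheta\|^2$ grows at a relative rate of at most $O(1/\omega)$. Solutions with unit initial data are therefore uniformly bounded on $[0,T]$. The first equation then gives $\eta=O(e^{-qt/2}+\omega^{-1})$, so the remainders in the second equation have integral $O(1/\omega)$.

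In the slow time $t/\omega$, the coefficient $-\beta\Gamma\varphi\psi^T$ is bounded and converges weakly to $-(\beta/\kappa)K_{i_j}$ on the $j$th segment. By Lemma 2, the monodromy matrix tends to
$$\operatorname{diag}\big(0,\ e^{-\tau_pK_{i_p}}\cdots e^{-\tau_1K_{i_1}}\big).$$
Its spectral radius thus exceeds one for large $\omega$. ∎
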